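\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\pre}[1]{{}^\bullet #1}
\newcommand{\post}[1]{#1^\bullet}
\newcommand{\unf}{\mathrm{unf}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\opF}{\mathsf{F}}
\newcommand{\opG}{\mathsf{G}}
\newcommand{\opU}{\mathsf{U}}
\newcommand{\coal}[1]{\langle\langle #1\rangle\rangle}
\newcommand{\hub}{\mathit{hub}}
\title{Full-Memory Strategies in Asynchronous Games on Petri Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Adobbati, Bernardinello and Pomello related a game on the unfolding of a
distributed Petri net to a game on a fair concurrent game structure. Their
equivalence concerns memoryless strategies, the coalition of all users, and
ATL without the next operator. They left full memory open: on the unfolding,
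a strategy knows which events have occurred, but not in which order.
We prove the full-memory equivalence, for non-blocking strategies and
arbitrary coalitions of users, for two classes of goals. The first is given
by the positional $\omega$-regular objectives, and covers ATL without next.
The second consists of all goals that depend only on the run, with no
regularity or measurability assumption. We also prove two limits. If markings
may be silent and finite observations count as won, the equivalence fails for
every non-positional $\omega$-regular objective. For a conjunction of two
reachability goals, the game on the unfolding is undecidable.
\end{abstract}

\section{Introduction}
We study a game in which some \emph{users} control part of the transitions of
a distributed Petri net, and a weakly fair \emph{environment} controls the
rest. The game is due to Adobbati, Bernardinello and Pomello~\cite{ABP21}, who
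associate with each net system $\Sigma$ a game structure $G_\Sigma$ in the
sense of~\cite{AHK02}. Their main theorem concerns formulas of
Alternating-time Temporal Logic (ATL) without the next operator, in which
every quantifier names all the users. It states that memoryless winning
strategies exist on the unfolding of $\Sigma$ exactly when they exist on
$G_\Sigma$. With full memory, they transfer strategies from the unfolding to
$G_\Sigma$, and leave the converse open.

The difficulty is that memory has a different meaning in the two models. On
$G_\Sigma$ a strategy reads the sequence of past states. On the unfolding it
reads a cut, which forgets the order of concurrent events. In particular, it
does not know which cuts were crossed earlier, or what it proposed there.

We prove the following results.
\begin{enumerate}
\item The full-memory equivalence holds for ATL without next, with arbitrary
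  nested coalitions of users (Corollary~\ref{cor:atl}).
\item More generally, it holds for every positional $\omega$-regular objective
  over colours attached to markings. If markings may be silent, and plays
  that show finitely many colours count as won, it holds for no other
  $\omega$-regular objective (Theorem~\ref{thm:pos}).
\item It holds for every goal that depends only on the run
  (Theorem~\ref{thm:run}). Such a goal need not be regular, or even Borel, and
  memoryless strategies need not suffice for it.
\item For one user and goals $\opF\psi_1\wedge\opF\psi_2$, where
  $\psi_1,\psi_2$ are Boolean combinations of places, the game on the
  unfolding is undecidable (Theorem~\ref{thm:undec}). Hence no computable
  translation into ATL$^*$ model checking on finite game structures covers
  these goals.
\end{enumerate}
Throughout, strategies are \emph{non-blocking}: a coalition may not halt the
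system in a marking that is not a deadlock. The positive results also hold if
this requirement is dropped in both models.

Section~\ref{sec:nets} fixes notation for nets, Sect.~\ref{sec:game} presents
the game, and Sect.~\ref{sec:goals} describes the goals.
Section~\ref{sec:red} compares the two models. It first matches their plays,
then proves the two equivalence theorems in Sects.~\ref{sec:pos}
and~\ref{sec:run}, and ends with undecidability. Earlier work and the role of
our conventions are discussed in Sect.~\ref{sec:last}.

\section{Petri nets}\label{sec:nets}
An \emph{elementary net system} $(P,T,F,m_0)$ has finite disjoint sets $P$ of
places and $T$ of transitions, a flow relation
$F\subseteq(P\times T)\cup(T\times P)$, and an initial marking
$m_0\subseteq P$. The pre-set $\pre t$ and the post-set $\post t$ of each
transition are non-empty. A marking $m\subseteq P$ \emph{enables} $t$ if
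$\pre t\subseteq m$ and $\post t\cap m=\emptyset$. Firing $t$ then gives
$m'=(m\setminus\pre t)\cup\post t$, written $m[t\rangle m'$. A marking that
enables nothing is \emph{dead}. We write $Q$ for the set of reachable
markings. All systems are \emph{contact-free}: a reachable marking that
contains $\pre t$ enables $t$.

\begin{definition}
A \emph{distributed net system} $\Sigma=(P,T,F,m_0,\alpha)$ is such a system
with a map $\alpha$ from $P\cup T$ to the \emph{locations}
$\mathrm{env},u_1,\dots,u_k$, satisfying $\alpha(p)=\alpha(t)$ whenever
$p\in\pre t$. The set of transitions of location $a$ is $T_a$.
\end{definition}

We use two immediate consequences of these definitions.
\begin{description}
\item[(N1)] If $m[t\rangle m'$, then $\pre t=m\setminus m'$. So $m\neq m'$,
  all transitions from $m$ to $m'$ have the same location, and $m'$ enables no
  transition whose pre-set meets $\pre t$.
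\item[(N2)] An enabled transition stays enabled at least until a transition of
  its own location fires.
\end{description}

Firing sequences start at $m_0$ and may be infinite. The prefix of length $n$
of $w$ is $w[n]$, and the marking reached by a finite $w$ is $m(w)$. A firing
sequence is \emph{maximal} if it is infinite or reaches a dead marking. For
maximal $w$, let $\tr(w)\in Q^\omega$ be its sequence of markings, with the
last one repeated forever if $w$ is finite. Let $\Inf(w)$ be the set of
markings that occur infinitely often in $\tr(w)$.

The \emph{unfolding} $\unf(\Sigma)$ is the maximal branching process of
$\Sigma$~\cite{Eng91}. It is a countable acyclic net, whose \emph{conditions}
and \emph{events} are labelled with places and transitions by a map $\mu$. A
\emph{run} is a conflict-free prefix of it, and a \emph{cut} is a maximal set
of pairwise concurrent conditions.

We need only the following standard facts. A firing sequence $w$ lifts to a
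unique sequence of distinct events. Their set $E(w)$ is the set of events of a
run $\rho(w)$. A finite $w$ leads to a cut $\gamma(w)$ with
$\mu(\gamma(w))=m(w)$, and every cut arises in this way. We have
$\gamma(w)=\gamma(w')$ iff $E(w)=E(w')$, and cuts are ordered by inclusion of
these sets. If $\gamma(w)=\gamma(w')$, then $\gamma(wt)=\gamma(w't)$ for every
enabled $t$. Exchanging two adjacent concurrent transitions does not change
the cut reached.

\section{The asynchronous game on the unfolding}\label{sec:game}
Fix a distributed net system $\Sigma$ and a \emph{coalition}
$S\subseteq\{u_1,\dots,u_k\}$. It is convenient to define three kinds of
strategies at once.

\begin{definition}
A \emph{sequential profile} is a family $g=(g_u)_{u\in S}$, where $g_u$ maps
each finite firing sequence $w$ to a set of transitions of $T_u$ enabled at
$m(w)$, called the \emph{offer} of $u$. It is a \emph{cut profile} if the
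offers depend only on $\gamma(w)$, and it is \emph{memoryless} if they depend
only on $m(w)$.
\end{definition}
Cut profiles are the full-memory strategies on the unfolding of~\cite{ABP21}.
Sequential profiles serve as a bridge to $G_\Sigma$.

A transition is \emph{allowed} by $g$ after $w$ if it is enabled at $m(w)$,
and either its location is outside $S$ or it belongs to some $g_u(w)$. A
firing sequence is \emph{legal} if each of its transitions is allowed after
the preceding prefix.

\begin{definition}
An \emph{outcome} of $g$ is a maximal legal firing sequence $w$ which, if
infinite, satisfies the following conditions.
\begin{description}
\item[(F1)] Each $t\in T_{\mathrm{env}}$ is disabled at some marking of
  $\Inf(w)$.
\item[(F2)] For each $u\in S$, either transitions of $T_u$ occur infinitely
  often in $w$, or $g_u(w[n])=\emptyset$ for infinitely many $n$.
\end{description}
The profile is \emph{non-blocking} if some transition is allowed after every
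finite legal sequence that does not reach a dead marking.
\end{definition}

Under a non-blocking profile, every finite legal sequence extends to an
outcome. Indeed, proceed in rounds until a dead marking is reached, if ever.
In each round fire one allowed transition, then each environment transition
that is enabled at its turn, then one transition of each user of $S$ whose
offer is non-empty at its turn.

\begin{definition}
A \emph{goal} is a set $W\subseteq Q^\omega$. A profile \emph{wins} $W$ if it
is non-blocking and $\tr(w)\in W$ for each of its outcomes $w$. The coalition
\emph{wins $W$ on $\unf(\Sigma)$} if some cut profile wins $W$.
\end{definition}

In~\cite{ABP21} a play is a run together with an increasing sequence $\delta$
of cuts that exhausts it. No environment event can be added to the run, and no
event at all if the run is finite. A cut is \emph{compatible} with $\delta$ if
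it lies in the closed interval between two consecutive cuts of $\delta$. The
play is \emph{consistent} with a cut profile if two conditions hold. First,
each event of $S$ is alone in its interval and is offered at the lower end.
Second, no user of $S$ is \emph{finally postponed}, which means that from some
point on it never moves, although its offer is non-empty at all compatible
cuts.

By (N1), an event labelled $t$ can be added to an infinite run $\rho(w)$ iff
$t$ is enabled at almost all markings of $w$. Our outcomes are therefore the
consistent plays with a single event in each interval.
Lemma~\ref{lem:coarse} shows that the other plays do not affect ATL.

\section{Specification of the users' goals}\label{sec:goals}
The formulas of ATL without next are given by
\[
 \phi ::= p \mid \neg\phi \mid \phi\vee\phi \mid \coal{S}\opG\phi \mid
 \coal{S}\opU(\phi,\phi),
\]
where $p\in P$ and $S$ is any coalition. A cut $\gamma$ satisfies $p$ if
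$p\in\mu(\gamma)$. It satisfies a quantified formula if $S$ has a non-blocking
cut profile from $\gamma$ whose consistent plays all satisfy the corresponding
clause of~\cite{ABP21}:
\begin{itemize}
\item for $\opG\phi$, every compatible cut satisfies $\phi$;
\item for $\opU(\phi_1,\phi_2)$, some compatible cut satisfies $\phi_2$, and
  every smaller compatible cut satisfies $\phi_1$.
\end{itemize}
On outcomes these are the usual linear-time clauses. As usual, $\opF\phi$
abbreviates $\opU(\mathit{true},\phi)$. We also use linear-time formulas over
places to denote goals.

\begin{lemma}\label{lem:coarse}
For a cut profile, each of the two clauses holds on all consistent plays iff
it holds on all outcomes.
\end{lemma}
\begin{proof}
One direction is trivial. For the other, take a consistent play with sequence
$\delta$. We claim that each compatible cut $\gamma$ lies on an outcome that
refines $\delta$. If $\delta$ is finite, any refinement through $\gamma$ into
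single events will do. Otherwise, each user of $S$ that moves finitely often
has an empty offer at cuts in infinitely many intervals. Select infinitely
many such cuts for each of these users, using each interval at most once and
avoiding that of $\gamma$. Refining every interval into single events, through
$\gamma$ and the selected cuts, gives an outcome.

The claim settles the case of $\opG$. For $\opU$, it shows that some
compatible cut satisfies $\phi_2$. Let $\gamma'$ be a minimal one, and let
$\gamma<\gamma'$ be compatible. An outcome that refines $\delta$ through
$\gamma$ does not meet $\phi_2$ up to and including $\gamma$. So $\gamma$
satisfies $\phi_1$.
\qed\end{proof}

We now describe the two classes of goals.

\subsubsection{Positional objectives.}
An \emph{objective} is a set $\Omega\subseteq C^\omega$, for a finite set $C$
of colours. A \emph{colouring} of $\Sigma$ is a map $\kappa:Q\to C^*$. A
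marking is \emph{silent} if its colour is the empty word $\varepsilon$. The
\emph{observation} of $q_0q_1\dots\in Q^\omega$ is
$\kappa(q_0)\kappa(q_1)\dots$, and we put
\[
 \Omega_\kappa=\{\xi\in Q^\omega : \text{the observation of $\xi$ is finite or
 belongs to }\Omega\}.
\]
When no marking is silent, this just says that the observation is in $\Omega$.

An \emph{arena} is a finite directed multigraph without dead ends, whose edges
are labelled with colours and whose vertices are divided between two players,
Eve and Adam. The owner of the current vertex chooses the next edge, and Eve
wins if the resulting word is in $\Omega$. The objective is \emph{positional}
if, in every arena, Eve has one strategy that depends only on the current
vertex and wins from every vertex from which she can win. Safety, reachability
and Rabin objectives~\cite{Kla94} are examples.

We use the following result of Newman and Plummer~\cite[Corollary~10]{NP26}.
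It builds on~\cite{CO26}, and was found independently in a similar form by
Colcombet and Idir~\cite{CI26}.

\begin{proposition}\label{prop:np}
An $\omega$-regular objective $\Omega$ is positional iff the following hold
for all $v\in C^*$, all $x,y\in C^+$ and all ultimately periodic
$z\in C^\omega$.
\begin{description}
\item[(P1)] The residuals $v^{-1}\Omega=\{\xi: v\xi\in\Omega\}$ are totally
  ordered by inclusion.
\item[(P2)] If $vxz\in\Omega$, then $vz\in\Omega$ or $vx^\omega\in\Omega$.
\item[(P3)] If $v(xy)^\omega\in\Omega$, then $vx^\omega\in\Omega$ or
  $vy^\omega\in\Omega$.
\end{description}
\end{proposition}
In~\cite{NP26} the third condition says that $v(x_1x_2x_3)^\omega\in\Omega$,
with $x_1,x_2$ non-empty, implies $vx_1x_2^\omega\in\Omega$ or
$v(x_1x_3)^\omega\in\Omega$. This is (P3) for the prefix $vx_1$ and the words
$x_2$ and $x_3x_1$. Conversely, positionality implies (P3): consider a path
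labelled $v$ that leads to a vertex of Eve with two cycles labelled $x$ and
$y$.

\subsubsection{Run goals.}
A goal $W$ is a \emph{run goal} if $\tr(w)\in W\Leftrightarrow\tr(w')\in W$
for all maximal firing sequences with $\rho(w)=\rho(w')$. For a place $p$, the
goals $\opF p$ and $\opG\opF p$ are run goals. So is any property of the tuple
of local state sequences of the sequential components of a net. The goal
$\opF(p\wedge p')$ is in general not a run goal.

\begin{example}\label{ex:count}
The environment repeatedly moves a token from $s$ to $p$ or to $p'$, and back
to $s$. Independently, a user can move a token from $r'$ to $r$ and back. The
initial marking is $\{s,r'\}$, and the run goal is
$\opG\opF p\leftrightarrow\opG\opF r$.

A cut profile wins as follows. It always offers to leave $r$, and it offers to
enter $r$ iff $r$ has been entered fewer times than $p$. No memoryless profile
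wins. If its offer is empty at some marking containing $r'$, the environment
can alternate between $p$ and $p'$ while the user never moves. Otherwise, the
outcomes that avoid $p$ satisfy $\opG\opF r$.
\end{example}

\section{Reduction of games with full memory to game structures}\label{sec:red}
\subsection{The game structure of a net}
The turn-based asynchronous game structure $G_\Sigma$ of~\cite{ABP21} has
state set $Q$ and initial state $m_0$. Its players are the locations and a
scheduler. In a state $q$, each user chooses one of its enabled transitions or
the move \emph{idle}. The environment chooses one of its enabled transitions,
and is idle only if it has none. The scheduler chooses a location, whose move
is executed. The move idle leaves the state unchanged.

A \emph{computation} is a sequence of states together with the choices made.
An infinite computation is \emph{fair} if:
\begin{description}
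\item[(G1)] every location is scheduled infinitely often;
\item[(G2)] no environment transition is enabled in almost all its states;
\item[(G3)] if the state is eventually constant, then it is dead.
\end{description}
These conditions express the three families of weak fairness constraints
of~\cite{ABP21}. There, a permanently enabled environment transition must
fire, or one in conflict with it must. By (N1) either firing disables it,
which gives (G2). As in the proofs of~\cite{ABP21}, (G1) refers to the choices
that the scheduler actually makes.

A \emph{strategy} $\sigma_u$ maps each non-empty finite sequence of states to
a move of $u$ in the last state. It is memoryless if it depends only on that
state. A family $\sigma=(\sigma_u)_{u\in S}$ is \emph{non-blocking} if every
finite computation that follows $\sigma$, and does not end in a dead state,
can be continued according to $\sigma$ so that the state changes.

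Let $\pi(\lambda)$ be the sequence of states of an infinite computation
$\lambda$, with each maximal finite block of equal states contracted to one
state. The coalition \emph{wins $W$ on $G_\Sigma$} if it has a non-blocking
$\sigma$ such that $\pi(\lambda)\in W$ for every fair $\lambda$ that follows
$\sigma$. ATL is interpreted accordingly. Contraction does not affect $\opG$
or $\opU$.

\subsection{Relation between plays and computations}
A strategy on $G_\Sigma$ can count idle steps and change its move in response.
We show that this gives no additional power.

\begin{proposition}\label{prop:seq}
A coalition wins a goal $W$ on $G_\Sigma$ iff some sequential profile wins
$W$. It wins $W$ on $G_\Sigma$ with memoryless strategies iff some memoryless
profile wins $W$.
\end{proposition}
\begin{proof}
Let the sequential profile $g$ win $W$, and fix a linear order on $T$. For
each sequence $q_0\dots q_n$ of states of a computation, we define a firing
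sequence $d(q_0\dots q_n)$ that reaches $q_n$. We let $\sigma_u(q_0\dots q_n)$
be the least element of $g_u(d(q_0\dots q_n))$, or idle if that set is empty.
Put $d(q_0)=\varepsilon$. If $q_{n+1}=q_n$, leave $d$ unchanged. Otherwise
append a transition from $q_n$ to $q_{n+1}$: one of the moves
$\sigma_u(q_0\dots q_n)$ if possible, and the least such transition if not.

If $\lambda$ follows $\sigma$, then $d(\lambda)$ is legal, because by (N1)
each appended transition belongs to the scheduled location. If a transition is
allowed after $d(\lambda)$, then scheduling its location can change the state.
So $\sigma$ is non-blocking.

Now let $\lambda$ be fair, and let $w$ be the limit of $d$ along $\lambda$. By
(G3), $w$ is maximal and $\tr(w)=\pi(\lambda)$. Suppose that $w$ is infinite.
Then (G2) gives (F1). By (G1), each $u\in S$ fires infinitely often or is idle
infinitely often. This gives (F2), since each prefix of $w$ is the value of
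$d$ for only finitely many steps. Thus $w$ is an outcome, and
$\pi(\lambda)\in W$. If $g$ is memoryless, so is $\sigma$.

Conversely, let $\sigma$ win $W$ on $G_\Sigma$. Consider a finite computation
with state sequence $\xi$ ending in $q$. Call $u\in S$ \emph{dormant} there if
$\sigma_u(\xi q^j)$ is idle for all $j\ge0$. To \emph{settle} a computation,
extend it by the following idle steps. First schedule every user outside $S$,
and also the environment if it has no enabled transition. Then, as long as
some user of $S$ is dormant and has not been scheduled during this operation,
schedule it. The operation terminates and follows $\sigma$. Every user that is
dormant at the end has been scheduled during it.

We define $g$ by induction, together with a computation $\lambda(w)$ for each
legal $w$. Let $\lambda(\varepsilon)$ be the result of settling the initial
state. Suppose that $\lambda(w)$ is defined and has state sequence $\xi$,
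ending in $q=m(w)$. If $u$ is dormant, put $g_u(w)=\emptyset$. Otherwise put
$g_u(w)=\{\sigma_u(\xi q^j)\}$, for the least $j$ for which this move is not
idle. Let $t$ be allowed after $w$. If $t\in g_u(w)$, schedule $u$ exactly
$j+1$ times. If the location of $t$ is outside $S$, schedule it with the move
$t$. In both cases, settle the result to obtain $\lambda(wt)$. Offers after
illegal sequences are irrelevant.

If no transition is allowed after a legal $w$, then no continuation of
$\lambda(w)$ that follows $\sigma$ changes the state, so $m(w)$ is dead. Hence
$g$ is non-blocking.

Let $w$ be an outcome of $g$. If $w$ is finite, extend $\lambda(w)$ by
scheduling all locations cyclically. This gives a fair computation $\lambda$.
If $w$ is infinite, let $\lambda$ be the limit of the $\lambda(w[n])$. It
satisfies (G3) trivially, and (G2) by (F1). We check (G1). Users outside $S$
are scheduled in every settling. By (F2), a user of $S$ fires infinitely often
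or is dormant at the end of infinitely many settlings. If the environment
fires only finitely often, then by (N2) and (F1) it eventually has no enabled
transition, and it is then scheduled in every settling. So $\lambda$ is fair
in this case too.

In both cases $\tr(w)=\pi(\lambda)\in W$. If $\sigma$ is memoryless, the
offers of $g$ depend only on $m(w)$.
\qed\end{proof}

The second statement extends the memoryless equivalence of~\cite{ABP21} to all
goals and coalitions. By the first, a goal won on $\unf(\Sigma)$ is always won
on $G_\Sigma$. For the converse, we must replace a sequential profile by a cut
profile.

\subsection{Winning strategies for positional objectives}\label{sec:pos}
We first check that fairness assumptions preserve positionality. Closure
properties of this kind are proved in~\cite{CO26}. We derive the form that we
need from Proposition~\ref{prop:np}.

\begin{lemma}\label{lem:fair}
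Let $\Omega\subseteq C^\omega$ be $\omega$-regular and positional. Let $D$ be
a finite alphabet, $\theta:D^*\to C^*$ a morphism,
$D_0=\{d\in D:\theta(d)\neq\varepsilon\}$, and $D_1,\dots,D_r\subseteq D$.
Call $\xi\in D^\omega$ \emph{fair} if it has infinitely many occurrences of
letters from each of $D_0,\dots,D_r$. Then
\[
 \Omega'=\{\xi\in D^\omega:\xi\text{ is not fair, or }\theta(\xi)\in\Omega\}
\]
is positional.
\end{lemma}
\begin{proof}
The language $\Omega'$ is $\omega$-regular, and fairness does not depend on
finite prefixes. The residual $v^{-1}\Omega'$ consists of the unfair words and
of the fair $\xi$ with $\theta(\xi)\in\theta(v)^{-1}\Omega$. So (P1) is
inherited from $\Omega$.

The conclusion of (P2) is immediate if $z$ or $x^\omega$ is unfair. Otherwise
$\theta(x)\neq\varepsilon$, the word $\theta(z)$ is infinite and ultimately
periodic, and (P2) for $\Omega$ applies. The conclusion of (P3) is immediate
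if $x^\omega$ or $y^\omega$ is unfair. Otherwise $(xy)^\omega$ is fair,
$\theta(x)$ and $\theta(y)$ are non-empty, and (P3) for $\Omega$ applies.
\qed\end{proof}

Our counterexamples use one building block. A \emph{diamond} is a subnet with
four transitions, all of the environment. The first takes a token from an
entry place and marks two places. Two concurrent transitions $a_1,a_2$ each
move one of these tokens to a new place. The fourth consumes both tokens and
marks the exit places. Let $\mathit{first}_j$ express that $a_j$ has fired and
$a_{3-j}$ has not yet. The cut reached after a diamond does not reveal which
of $\mathit{first}_1$ and $\mathit{first}_2$ held.

\begin{theorem}\label{thm:pos}
For an $\omega$-regular objective $\Omega\subseteq C^\omega$, the following
are equivalent. In (b) and (c), $\Sigma$ ranges over distributed net systems,
$S$ over coalitions, and $\kappa$ over colourings $Q\to C^*$.
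\begin{description}
\item[(a)] $\Omega$ is positional.
\item[(b)] Whenever $S$ wins $\Omega_\kappa$ on $G_\Sigma$, it wins
  $\Omega_\kappa$ with memoryless strategies both on $G_\Sigma$ and on
  $\unf(\Sigma)$.
\item[(c)] $S$ wins $\Omega_\kappa$ on $G_\Sigma$ iff it wins $\Omega_\kappa$
  on $\unf(\Sigma)$.
\end{description}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). We build an arena in which Eve chooses offers and Adam
chooses the transition to fire. Eve's vertices are the markings $q\in Q$.
Consider tuples $o=(o_u)_{u\in S}$, where $o_u$ is a set of transitions of
$T_u$ enabled at $q$. If $o$ allows some transition at $q$, or if $q$ is dead,
there is a vertex $(q,o)$ of Adam and an edge from $q$ to it. For each allowed
$t$ with $q[t\rangle q'$, there is a \emph{$t$-edge} from $(q,o)$ to $q'$. If
$q$ is dead, there is an edge from $(q,o)$ back to $q$.

Let $D$ be the set of edges, and label each edge with itself. The morphism
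$\theta$ erases Eve's edges and maps the edges leaving $(q,o)$ to $\kappa(q)$.
Besides $D_0$, we use the following sets of Adam's edges.
\begin{itemize}
\item For $t\in T_{\mathrm{env}}$, the set $D_t$ contains the edges leaving
  the vertices $(q,o)$ such that $q$ does not enable $t$.
\item For $u\in S$, the set $D_u$ contains the $t$-edges with $t\in T_u$, and
  the edges leaving the vertices $(q,o)$ with $o_u=\emptyset$.
\end{itemize}
Let $\Omega'$ be the positional objective given by Lemma~\ref{lem:fair}.

A non-blocking sequential profile $g$ defines a strategy of Eve from $m_0$.
The paths that follow it correspond to the maximal legal sequences $w$. Such a
path meets every $D_t$ and every $D_u$ infinitely often iff $w$ is an outcome;
note that Adam's edge at a dead marking belongs to all these sets. The image
of the path under $\theta$ is the observation of $\tr(w)$. So $g$ wins
$\Omega_\kappa$ iff the strategy of Eve wins $\Omega'$.

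If $S$ wins on $G_\Sigma$, then Eve wins from $m_0$, by
Proposition~\ref{prop:seq}. She therefore wins with a strategy that chooses
one tuple $o$ for each $q$. This is a non-blocking memoryless profile, and it
wins $\Omega_\kappa$. Proposition~\ref{prop:seq} transfers it back to
$G_\Sigma$.

(b)$\Rightarrow$(c). This follows from Proposition~\ref{prop:seq}.

(c)$\Rightarrow$(a). Suppose that $\Omega$ is not positional. We build a net
with one user, who forms the coalition. Write $\Delta(x_1,x_2)$ for a diamond
in which the marking satisfying $\mathit{first}_j$ has colour $x_j$. The net
starts with a diamond $\Delta(v_1,v_2)$, which leads to a place $\hub$ of the
user. Two transitions $t_1,t_2$ of the user leave $\hub$. Each opens a branch
of one of two kinds.
\begin{itemize}
\item A \emph{loop} for $x\in C^+$ is a diamond $\Delta(x,\varepsilon)$ that
  leads back to $\hub$.
\item An \emph{exit} for an ultimately periodic word $z=yy'^{\,\omega}$ is a
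  marking of colour $y$, from which an environment transition leads to a dead
  marking of colour $y'$.
\end{itemize}
All other markings are silent. The net is distributed and contact-free. Every
infinite firing sequence passes through $\hub$ infinitely often, so every
maximal legal sequence is an outcome.

Take any non-blocking cut profile and one of its outcomes $w$. The user has
enabled transitions only at $\hub$, and the cuts reached there do not depend
on the orders inside the diamonds. So $w$ remains an outcome however we change
these orders. By Proposition~\ref{prop:np}, one of the following cases
applies. In each, a sequential profile wins and some reordering of $w$ loses.

\emph{(P1) fails.} There are words with $v_1z_1,v_2z_2\in\Omega$ and
$v_1z_2,v_2z_1\notin\Omega$. Differences of residuals are $\omega$-regular, so
$z_1,z_2$ can be taken ultimately periodic. Let $t_j$ open an exit for $z_j$.
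A sequential profile wins by answering $\mathit{first}_j$ with $t_j$. If $w$
contains $t_j$, we can reorder it to observe $v_{3-j}z_j$.

\emph{(P2) fails for $v,x,z$.} Put $v_1=v_2=v$, and use a loop for $x$ and an
exit for $z$. A sequential profile takes the loop until $x$ is emitted, and
then exits. Its observations are the finite word $v$ and $vxz\in\Omega$. If
$w$ exits, we can reorder it to observe $vz$. Otherwise we can reorder it to
observe $vx^\omega$.

\emph{(P3) fails for $v,x,y$.} Put $v_1=v_2=v$, and use loops for $x$ and for
$y$. A sequential profile starts with the first loop, and changes loop after
each non-empty emission. Its observations are finite or equal to
$v(xy)^\omega\in\Omega$. The outcome $w$ takes one of the loops infinitely
often. We reorder it so that this loop always emits and the other never does,
and observe $vx^\omega$ or $vy^\omega$.

By Proposition~\ref{prop:seq}, the user wins on $G_\Sigma$. It does not win on
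$\unf(\Sigma)$, so (c) fails.
\qed\end{proof}

\begin{corollary}\label{cor:atl}
Let $\phi$ be an ATL formula without next, with arbitrary coalitions of users,
and let $\gamma$ be a cut. Then $\gamma$ satisfies $\phi$ on $\unf(\Sigma)$
iff $\mu(\gamma)$ satisfies $\phi$ on $G_\Sigma$. This holds with full-memory
or with memoryless strategies, chosen independently on the two sides.
\end{corollary}
\begin{proof}
We show by induction on $\phi$ that one set of markings describes its truth in
all four semantics. Places and Boolean connectives are immediate.

Consider a quantified formula. The part of the unfolding from $\gamma$ onwards
is a copy of the unfolding with initial marking $\mu(\gamma)$. So we may take
$\gamma$ to be the initial cut. By Lemma~\ref{lem:coarse}, it suffices to
consider outcomes. Let $C=\{0,1,2\}$. For $\coal S\opU(\phi_1,\phi_2)$, give a
marking colour $1$ if it satisfies $\phi_2$, colour $0$ if it satisfies
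$\phi_1\wedge\neg\phi_2$, and colour $2$ otherwise, and take
$\Omega=0^*1C^\omega$. For $\coal S\opG\phi_1$, give colour $0$ to the
markings that satisfy $\phi_1$ and colour $2$ to the others, and take
$\Omega=\{0^\omega\}$. In each semantics the formula says that $S$ wins
$\Omega_\kappa$. Both objectives satisfy (P1)--(P3), so
Theorem~\ref{thm:pos} applies.
\qed\end{proof}
The same induction allows Rabin path formulas
$\bigvee_i(\opG\opF\phi_i\wedge\opF\opG\phi_i')$, evaluated on outcomes.

\subsection{Winning strategies for run goals}\label{sec:run}
By Example~\ref{ex:count}, run goals cannot be handled through memoryless
strategies. Instead we select, for each cut, one legal history that leads to
it, and act as if that history had occurred. The histories selected along a
play need not extend one another. If they are chosen carelessly, an event may
be placed later and later and be missing from their limit, and the limit may
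be unfair. We prevent both problems by a priority ordering.

\begin{proposition}\label{prop:sim}
For every sequential profile $g$ there is a cut profile $f$, non-blocking if
$g$ is, with the following property. For every outcome $w$ of $f$ there is an
outcome $w'$ of $g$ such that $\rho(w')=\rho(w)$ and
$\Inf(w)\subseteq\Inf(w')$.
\end{proposition}
\begin{proof}
Let $\mathcal L$ be the countable family of the following sets of finite
firing sequences, for all events $e$, markings $q\in Q$ and users $u\in S$:
\[
 L_e=\{x: e\in E(x)\},\qquad L_q=\{x: m(x)=q\},\qquad
 L_u=\{x: g_u(x)=\emptyset\}.
\]
For $L\in\mathcal L$, $j\geq1$ and a finite firing sequence $x$, let
$r_{L,j}(x)$ be the length of the $j$-th shortest prefix of $x$ that belongs
to $L$, counting $x$ itself as a prefix. If there are fewer than $j$ such
prefixes, put $r_{L,j}(x)=\infty$.

Enumerate the pairs $(L,j)$ in a sequence indexed by $\mathbb N$. The numbers
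$r_{L,j}(x)$ then form a vector
$r(x)\in(\mathbb N\cup\{\infty\})^{\mathbb N}$, and we compare these vectors
lexicographically. Appending a transition can only change a coordinate from
$\infty$ to a finite value. Hence
\begin{equation}\label{eq:mono}
 r(xt)\le r(x).
\end{equation}

For a cut $\gamma$, let $H(\gamma)$ be the set of sequences that are legal for
$g$ and lead to $\gamma$. They all have the same length, so $H(\gamma)$ is
finite. If it is non-empty, choose $h(\gamma)\in H(\gamma)$ with least vector,
and put
\[
 f_u(\gamma)=g_u(h(\gamma))\qquad(u\in S).
\]
At all other cuts, $f$ offers nothing.

\emph{The selected histories.} Let $w=t_1t_2\dots$ be legal for $f$. We show
by induction that $h_n=h(\gamma(w[n]))$ is defined. Clearly $h_0=\varepsilon$.
The sequences $h_n$ and $w[n]$ reach the same marking, and $g$ allows after
$h_n$ the same transitions that $f$ allows after $w[n]$. So
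$h_nt_{n+1}\in H(\gamma(w[n+1]))$, and $h_{n+1}$ is defined. By minimality
and~\eqref{eq:mono},
\begin{equation}\label{eq:desc}
 r(h_{n+1})\le r(h_nt_{n+1})\le r(h_n).
\end{equation}
The same argument shows that $f$ is non-blocking if $g$ is. If $w$ is a finite
outcome of length $n$, then $w'=h_n$ is as required. From now on, let $w$ be
an infinite outcome of $f$.

\emph{Each coordinate of $r(h_n)$ is eventually constant.} We use induction on
the index of the coordinate. Once the finitely many earlier coordinates are
constant, \eqref{eq:desc} makes the next one non-increasing. It takes values
in the well-ordered set $\mathbb N\cup\{\infty\}$, so it becomes constant too.

\emph{The limit has the same run.} The coordinate $r_{L_e,1}(h_n)$ is the
position of the event $e$ in $h_n$, or $\infty$ if $e$ does not occur there.
Fix $\ell$. Only finitely many events occur in firing sequences of length at
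most $\ell$. When $n\geq\ell$ and the positions of all these events have
stabilised, the prefix $h_n[\ell]$ no longer depends on $n$. So the $h_n$
converge, prefix by prefix, to an infinite sequence $w'$, which is legal for
$g$.

Recall that $E(h_n)=E(w[n])$. Every event of $w'$ occurs in some $h_n$, and
hence in $w$. Conversely, an event of $w$ occurs in $h_n$ for all large $n$.
Its position is eventually constant, so it occurs in $w'$ at that position.
Thus $\rho(w')=\rho(w)$.

\emph{Recurrence passes to the limit.} We claim that, for $L\in\mathcal L$,
\begin{equation}\label{eq:rec}
 h_n\in L\text{ for infinitely many }n\quad\Longrightarrow\quad
 w'[n]\in L\text{ for infinitely many }n.
\end{equation}
Suppose that the premise holds and that $w'$ has exactly $j-1$ prefixes in
$L$. For large $n$ they are all proper prefixes of $h_n$. If moreover
$h_n\in L$, then $r_{L,j}(h_n)$ is finite. This happens infinitely often, so
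the eventual value $\ell$ of this coordinate is finite. For large $n$ we have
both $r_{L,j}(h_n)=\ell$ and $h_n[\ell]=w'[\ell]$. Then $w'$ has $j$ prefixes
in $L$, a contradiction.

\emph{The limit is an outcome.} Since $m(h_n)=m(w[n])$,
applying~\eqref{eq:rec} to the sets $L_q$ gives $\Inf(w)\subseteq\Inf(w')$. So
$w'$ inherits (F1) from $w$. Let $u\in S$. If $u$ fires infinitely often in
$w$, it does so in $w'$, which has the same events. Otherwise, (F2) for $w$
says that $h_n\in L_u$ for infinitely many $n$. By~\eqref{eq:rec},
$g_u(w'[n])=\emptyset$ for infinitely many $n$. Thus $w'$ satisfies (F2).
\qed\end{proof}

\begin{theorem}\label{thm:run}
Let $\Sigma$ be a distributed net system, $S$ a coalition, and $W$ a run goal.
Then $S$ wins $W$ on $G_\Sigma$ iff it wins $W$ on $\unf(\Sigma)$. The same
holds for every goal obtained by arbitrary unions and intersections from run
goals and goals $\opF\opG\psi$, with $\psi$ a Boolean combination of places.
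\end{theorem}
\begin{proof}
Consider the following property of a goal $W$: if $w,w'$ are maximal,
$\rho(w)=\rho(w')$, $\Inf(w)\subseteq\Inf(w')$ and $\tr(w')\in W$, then
$\tr(w)\in W$. Run goals and the goals $\opF\opG\psi$ have this property, and
unions and intersections preserve it. If $S$ wins such a goal on $G_\Sigma$,
Proposition~\ref{prop:seq} gives a winning sequential profile. The cut profile
of Proposition~\ref{prop:sim} then wins as well. The converse follows from
Proposition~\ref{prop:seq}.
\qed\end{proof}

\subsection{A limit to every reduction}
Theorem~\ref{thm:pos} shows that $G_\Sigma$ does not capture the game on the
unfolding for all regular goals. No other effective construction of a finite
game does so either.

\begin{theorem}\label{thm:undec}
The following problem is undecidable: given a distributed net system $\Sigma$
with one user $u$ and Boolean combinations of places $\psi_1,\psi_2$, does
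$\{u\}$ win $\opF\psi_1\wedge\opF\psi_2$ on $\unf(\Sigma)$? It remains
undecidable on instances in which $\{u\}$ wins this goal on $G_\Sigma$.
\end{theorem}
\begin{proof}
We reduce from Post's correspondence problem~\cite{Post46}. An instance is a
finite list of pairs $(y_{i,1},y_{i,2})$ of non-empty binary words. It is
undecidable whether some non-empty sequence of indices yields the same
concatenation in both coordinates.

\emph{The net.} It begins with a diamond, which starts two independent
sequential components of the environment. We think of their transitions as
writing three words $Y_1,Y_2,Z$, at most one letter per transition.
\begin{itemize}
\item The first component repeatedly chooses an index $i$, appends $y_{i,1}$
  to $Y_1$, and then appends $y_{i,2}$ to $Y_2$. It may stop after any
  completed index.
\item The second appends arbitrary letters to $Z$, and may stop at any time.
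\end{itemize}
For each of its words, a component remembers the length modulo $3$ and the
last letter, with a special symbol for the empty word. So each component is a
finite automaton without self-loops, which we represent by a net with one
token. Once both have stopped, an environment transition consumes the two
tokens and marks $\hub$; there is one such transition for each pair of stopped
states.

For $j=1,2$, the user has a transition $t_j$ from $\hub$ to a place $p_j$. It
also has a transition $c$ from a separate, initially marked place to a place
$p_c$. The net is distributed and contact-free.

\emph{The goal.} Let $\mathit{bad}_j$ hold when both components carry a token
and, with $d=(|Z|-|Y_j|)\bmod 3$, one of the following is true:
\begin{itemize}
\item $d=2$;
\item $d=0$ and the last letters of $Z$ and $Y_j$ differ;
\item $d\ne0$ and both components have stopped.
\end{itemize}
Put $\mathit{early}=p_c\wedge\neg(\hub\vee p_1\vee p_2)$ and
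\[
 \psi_j=\mathit{bad}_j\vee\mathit{early}\vee\mathit{first}_j\vee p_j .
\]

If a firing sequence reaches $\hub$ and avoids $\mathit{bad}_j$, then $Z=Y_j$.
Indeed, the integer $|Z|-|Y_j|$ starts at $0$, changes by at most one at a
time, and is never $-1$ or $2$. So letters are appended alternately to $Z$ and
to $Y_j$. The second clause makes corresponding letters equal, and the third
makes the final lengths equal.

Consider a profile that offers $c$ whenever it is enabled, and also offers one
of $t_1,t_2$ whenever $\hub$ is marked. It is non-blocking. An infinite
outcome never marks $\hub$, and by (F2) it contains $c$. It therefore meets
$\mathit{early}$ and is won. A finite outcome passes through $\hub$ and
contains $t_1$ or $t_2$. So only the choice between $t_1$ and $t_2$ matters.

A sequential profile wins by offering $t_{3-j}$ if $\mathit{first}_j$ has
held. By Proposition~\ref{prop:seq}, the user always wins on $G_\Sigma$.

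\emph{The instance has no solution.} A cut at which $\hub$ is marked
determines $Y_1,Y_2,Z$, because the components are sequential. Since
$Y_1\neq Y_2$, there is a least $j$ with $Z\neq Y_j$. Every firing sequence
that leads to this cut has met $\mathit{bad}_j$. So the cut profile that
offers $t_{3-j}$ there wins.

\emph{The instance has a solution.} Let $\gamma$ be the cut at which the first
component has written this solution, $Z=Y_1=Y_2$, the place $\hub$ is marked,
and the user has not moved. For each $j$, there is a sequence $w_j$ of
environment transitions that leads to $\gamma$ and avoids $\psi_j$. It fires
$a_{3-j}$ first in the diamond, and writes each letter of $Z$ just before the
corresponding letter of $Y_j$.

Let $f$ be a non-blocking cut profile. Both $w_1$ and $w_2$ are legal for $f$,
and they have the same legal continuations. Choose a continuation $x$ that
reaches a dead marking. It consists of $c$ and exactly one of $t_1,t_2$, say
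$t_{3-j}$. Then $w_jx$ is an outcome that never meets $\psi_j$, so $f$ does
not win.

Thus the user wins on $\unf(\Sigma)$ iff the instance has no solution.
\qed\end{proof}

\section{Related works and conclusions}\label{sec:last}
We have shown that the order of concurrent events is of no use to a coalition
whose goal is given by a positional $\omega$-regular objective, or depends
only on the run. It can already matter for a conjunction of two reachability
goals.

The game, the structure $G_\Sigma$ and the question about full memory come
from~\cite{ABP21}. Proposition~\ref{prop:seq} develops the correspondence
between plays given there, including the insertion of idle steps to make the
scheduler fair. The same authors later related a one-user game to game
structures, for LTL goals without next, partial observation and memoryless
strategies~\cite{ABP22}. They also solved a safety game on a finite prefix of
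the unfolding~\cite{ABP23}.

Games with fairness constraints are treated in~\cite{AHK02}. The implication
(a)$\Rightarrow$(b) of Theorem~\ref{thm:pos} rests on the classical
observation that a violation of weak fairness is a co-B\"uchi condition, and
on the theory of positional objectives~\cite{Kla94,CO26,NP26,CI26}. Positional
fragments of ATL$^*$ on ordinary game structures are studied in~\cite{NP26}.
The implication (c)$\Rightarrow$(a) adds that, when positionality fails, even
the unbounded memory stored in a cut may be insufficient.

The result closest to Theorem~\ref{thm:run} that we know is Le Roux's
uniformization theorem~\cite{LR19}. It makes a winning strategy constant on
equivalent histories by feeding it a well-chosen virtual history, and we use
the same scheme. His theorem assumes either perfect recall, which fails for
cuts, or a condition called strong closedness. For the equivalence ``same
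cut'', that condition requires a winning infinite run to remain winning when
further events are added to it. The goal of Example~\ref{ex:count} does not
have this property. Proposition~\ref{prop:sim} avoids the condition because
its limit contains every event of the play, and it also preserves fairness.
Copying a strategy from a history of least rank is a standard device in proofs
of positionality, see for instance~\cite{GW06}. The stabilisation of one
coordinate after another is borrowed from finite-injury priority arguments.

Madhusudan and Thiagarajan~\cite{MT02} proved that the synthesis of local
controllers is undecidable for specifications that distinguish equivalent
interleavings. Gimbert~\cite{Gim22} proved undecidability for distributed
games with causal memory, the kind of memory also used in Petri
games~\cite{FO17}. Theorem~\ref{thm:undec} has a single controller, who sees
all past events. Its encoding of Post's problem by two independent components
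is familiar from the theory of rational trace languages~\cite{DR95}.

\vspace{\baselineskip}

Two conventions deserve comment. The first is the non-blocking requirement. It
reflects the intention, stated in~\cite{ABP21}, that the users cannot win by
stopping the system. The ATL clauses of that paper, read literally, do not
impose it. Our positive results hold under that reading as well. The
constructions of Propositions~\ref{prop:seq} and~\ref{prop:sim} preserve the
requirement, but do not use it. In the proof of (a)$\Rightarrow$(b), it
suffices to keep the discarded vertices $(q,o)$ and to give each a self-loop
that $\theta$ erases. Corollary~\ref{cor:atl} and Theorem~\ref{thm:run} then
follow as before.

The definition of winning in~\cite{ABP21} suggests an intermediate reading,
which asks only for one consistent play. This lets a coalition cancel selected
branches by refusing to move, and the full-memory equivalence then fails. Take
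a diamond followed by one transition of the user, with the goal
$\opF\mathit{first}_1$. A sequential profile can move only when $a_1$ came
first, while a cut profile cannot.

The second convention concerns silent markings. The implication
(c)$\Rightarrow$(a) of Theorem~\ref{thm:pos} uses them, and it uses the rule
that finite observations are won. We do not know which objectives satisfy the
equivalence if every marking must carry exactly one colour. It would also be
interesting to know which parts of Theorem~\ref{thm:run} survive when the
users observe only part of a cut.

\end{document}
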